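# Near-Optimal Vaccination of Trees with Many Infection Sources Under Immunization Delay Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to place $k$ vaccines in an $n$-node tree so as to maximize the expected number of nodes saved from an SI epidemic, when all vaccines become effective after a common random delay. Li, Huang, Lee, and Eun gave a $(1-1/e)$-approximation for one source. For distant sources, where the reward is not submodular, they gave only a heuristic. We obtain a $(1-\epsilon)$-approximation for any number and placement of sources and any delay distribution. Up to a factor polynomial in a scale parameter of the delay, the running time is $(n/\epsilon)^{O(1/\epsilon)}$. It improves to $2^{O(\epsilon^{-1}\log(1/\epsilon))}n^{O(1)}$ for delays with a log-concave distribution function, such as exponential delays, and to $(n/\epsilon)^{O(1)}$ for deterministic delays. Given certain moments of the delay, we also solve the problem with $m$ sources exactly in time $n^{m+O(1)}$. Finally, unless FPT = W[1], there is no fully polynomial approximation scheme for an unbounded number of sources, even for an exponential delay of fixed rate.

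## I. Introduction

A vaccine or a software patch protects its recipient only after some time, during which an epidemic keeps spreading. Vaccinating close to the outbreak shields many nodes but is likely to fail, whereas vaccinating far from it is reliable but shields few. With several sources there is a further difficulty: a group of nodes is saved only if the vaccines on *all* routes into it succeed.

**Prior Work and Motivation:** Li, Huang, Lee, and Eun [1] formulated this problem for the susceptible-infected (SI) model on trees. Their main theorem states that the single-source reward is monotone and submodular, so the greedy algorithm has ratio $1-1/e$ by [2]. The guarantee extends to instances that split into single-source trees. For distant sources they proposed a heuristic with no guarantee. Vuong, Lee, and Eun [3] later treated a deterministic delay on general graphs with a partitioning heuristic, which they evaluated numerically.

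As noted in Section II, the single-source problem is an instance of the $k$-median problem on a directed tree. Known algorithms [4], [5] therefore solve it exactly, and we do not claim this case as new. That reduction does not cover distant sources. To our knowledge, no approximation guarantee was known for them under a random delay.

Two other lines of work are related. Wu, Sheldon, and Zilberstein [6] used rounded dynamic programming to maximize the spread from many sources in a tree with independent edges. In our problem the common delay makes the vaccine outcomes dependent. Eppstein and Lueker [7] considered choosing random variables to maximize their expected minimum. Using logarithms of survival probabilities, they solved this when the number of possible values is constant. Approximation schemes are also known for the expected maximum [8]. Our reward is a sum of many expected functions of minima, and the chosen set determines both the terms and their coefficients.

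**Our Contributions:** We work on trees with a common infection rate and a common delay, as in [1], and allow nonnegative node weights. The parameter $\ell$ below is defined in Section II. It can be taken to be at most two plus the median delay, and logarithmic in the mean for an exponential delay.

- First, we derive the exact reward for arbitrary sources. With two sources, the greedy algorithm may obtain only an $O(1/n)$ fraction of the optimum.
- Second, we solve the problem with $m$ sources exactly in time $n^{m+O(1)}$, given moments of the delay that are explicit for exponential and finitely supported delays (Theorem 2).
- Third, as our main result, we achieve ratio $1-\epsilon$ for arbitrary sources and delay distributions in time $(n/\epsilon)^{O(1/\epsilon)}\ell^{O(1)}$. We give faster schemes for log-concave distribution functions and for delays with boundedly many values (Theorem 3).
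- Finally, we show that for unboundedly many sources and any constant $\zeta>0$, ratio $1-n^{-\zeta}$ is unattainable in polynomial time unless FPT = W[1] (Theorem 4).

## II. Notation and Problem Formulation

Let $G=(V,E)$ be a tree with $n$ nodes, and let $U\subset V$ be a set of $m\ge1$ sources, infected at time 0. We scale time so that the infection rate is 1. Each edge gives two arcs, and infection crosses an arc $a$ in an independent exponential time $X_a$ of mean 1.

The immunization time $\tau\in[0,\infty)$ is independent of these variables and has distribution function $F$. A vaccinated node that is still healthy at time $\tau$ is immune from then on. Vaccines have no other effect.

Given weights $w_v\ge0$ and a budget $k\ge1$, the reward of vaccinating $S$ is
$$r(S)=\sum_{v\in V}w_v\,\mathbb P\{v\text{ is never infected}\},$$
and the problem is
$$\mathcal P:\qquad \mathrm{OPT}=\max\{r(S):S\subseteq V\setminus U,\ |S|\le k\}.$$
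Unit weights count the saved nodes. With one source at the root and $w_v$ equal to the number of children of $v$, the function $r$ counts the proper descendants of immune nodes. This is exactly the reward of [1].

Let $Z_v$ be the infection time of $v$ without vaccination. Put $s_v(t)=\mathbb P\{Z_v>t\}$ and $p_v=\mathbb E s_v(\tau)$. With one source, $v$ is saved with probability $p_i$, where $i$ is the nearest node of $S\cup U$ on the path from $v$ to the root. Giving the edge from a parent $u$ to its child $v$ the length $p_v-p_u$ thus yields the directed median problem mentioned above.

For an arc $a=(u,v)$, let $G_a$ be the component of $G-uv$ containing the tail $u$. Let $Y_a\in[0,\infty]$ be the infection time of $u$ within $G_a$ without vaccination. Put $q_a(t)=\mathbb P\{Y_a>t\}$ and $\bar q_a(t)=\mathbb P\{Y_a+X_a>t\}$. On $t\ge0$ we have $q_a=0$ if the tail of $a$ is a source, and for $u\notin U$,
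$$q_{(u,v)}=\prod_{x\sim u,\ x\ne v}\bar q_{(x,u)},\qquad s_u=\prod_{x\sim u}\bar q_{(x,u)}.\tag{1}$$
Also,
$$\bar q_a(t)=e^{-t}+\int_0^te^{-(t-x)}q_a(x)\,dx.\tag{2}$$

Call $a$ *active* if $G_a$ contains a source. For an inactive arc, $q_a=\bar q_a=1$. For an active arc, induction shows that $\bar q_a$ is a linear combination of the functions $t^ie^{-jt}$ with $0\le i\le|G_a|$ and $1\le j\le |G_a|$. All these functions can therefore be computed in polynomial time.

We count real arithmetic, rounding, and evaluations of $\exp$, $\ln$, and $F$ as single steps. The input includes a time $t_0\ge0$ with $F(t_0)>0$, and we define
$$\ell=1+t_0+\ln(1/F(t_0)).$$
If $t_0$ is the median, then $\ell\le t_0+2$. For an exponential delay of rate $\mu$, the choice $t_0=1$ gives $\ell=O(\log(2+1/\mu))$.

## III. Main Results

We first express the reward as a sum over protected regions and establish a monotonicity property of their survival probabilities. We then give a dynamic program that optimizes lower bounds on these probabilities, and finally construct small families of nearly tight lower bounds.

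### A. General Form of Reward Function

A *region* is a nonempty connected set $C\subseteq V$ that neither contains nor is adjacent to a source. Let $\partial C$ be the set of arcs entering $C$, and define
$$q_C=\prod_{a\in\partial C}q_a,\qquad \Phi(C)=\mathbb E\,q_C(\tau),\qquad w(C)=\sum_{v\in C}w_v.$$

**Theorem 1.** *For every $S\subseteq V\setminus U$,*
$$r(S)=\sum_{v\in S}w_vp_v+\sum_Cw(C)\Phi(C),\tag{3}$$
*where $C$ ranges over the components of $G-S$ that contain no source.*

*Proof.* Vaccines do nothing before time $\tau$, so $v\in S$ is saved exactly when $Z_v>\tau$. A component of $G-S$ that contains a source is eventually infected entirely.

Any other component $C$ is a region, and the tails of the arcs in $\partial C$ lie in $S$. If $Y_a\le\tau$ for some $a\in\partial C$, then the tail of $a$ is infected and eventually infects all of $C$. Conversely, without vaccination the infection first reaches $C$ or its neighbors at time $\min_{a\in\partial C}Y_a$. If this exceeds $\tau$, all neighbors of $C$ become immune and $C$ is saved. The trees $G_a$, $a\in\partial C$, are disjoint, so these $Y_a$ are independent. Conditioning on $\tau$ gives (3). ∎

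For example, take $\tau=0$, unit weights, and $k=2$. Join two sources by a path with $N>4$ inner nodes, and attach two further paths of two nodes each to one source. A single vaccine on the long path saves one node, while two vaccines at its ends save $N$. Thus $r$ is not submodular. The greedy algorithm chooses the two short paths and saves only four nodes.

### B. Monotonicity of Survival Ratios

The next lemma uses the classical argument that increasing failure rates are preserved by independent sums and minima [9].

**Lemma 1.** *Let $C$ be a region and let $v\notin U$.*

*(i) If $v\in C$, then $q_C/s_v$ is nonincreasing on $[0,\infty)$ and at most 1.*

*(ii) Each $f\in\{q_C,s_v\}$ is positive, nonincreasing, and log-concave. Moreover, $f(0)=1$, $-(\ln f)'\le n$, and $f(t)\le2^ne^{-t/2}$.*

*Proof.* Let $\rho_a=q_a/\bar q_a\in[0,1]$. By (2),
$$-(\ln\bar q_a)'=1-\rho_a.\tag{4}$$
We show by induction on $|G_a|$ that $\rho_a$ is nonincreasing, and hence that $\bar q_a$ is log-concave.

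If the tail of $a$ is a source, then $\rho_a=0$. Otherwise, (1) and the induction hypothesis show that $q_a$ is positive, nonincreasing, and log-concave, with $q_a(0)=1$. Extended by 1 to negative arguments, it is log-concave on $\mathbb R$. Hence $q_a(t-x)/q_a(t)$ is nondecreasing in $t$ for every $x\ge0$. The same then holds for $1/\rho_a(t)=\mathbb E[q_a(t-X_a)/q_a(t)]$.

For (i), note that $q_{\{v\}}/s_v=\prod_{a\in\partial\{v\}}\rho_a$. Grow $C$ from $v$ one node at a time. By (1), adding $u$ as a neighbor of a present node $u'$ multiplies the ratio by $\prod_{x\sim u,\,x\neq u'}\rho_{(x,u)}$. So $q_C/s_v$ is a product of functions $\rho_a$.

For (ii), $f$ is a product of fewer than $n$ functions $\bar q_a$, so (4) gives all claims but the last. The time $Z_v$ is at most a sum of fewer than $n$ variables $X_a$, and $\mathbb Ee^{X_a/2}=2$. Markov's inequality gives the last claim for $s_v$, and (i) then gives it for $q_C$. ∎

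In particular, for these functions,
$$\mathbb Ef(\tau)\ge F(t_0)e^{-nt_0}\ge e^{-n\ell}.\tag{5}$$

Fix $0<\delta\le1/16$. Let $T$ be the least multiple of $\delta/n$ with $2^ne^{-T/2}\le\delta e^{-n\ell}$. Let $\hat\tau$ be the largest multiple of $\delta/n$ in $[0,T]$ that is less than $\tau$, with $\hat\tau=0$ if $\tau=0$. It takes $(n\ell/\delta)^{O(1)}$ values, and its law is computed from $F$. Write $\hat r$ for the reward under the delay $\hat\tau$.

**Lemma 2.** *For every $S$, we have $r(S)\le\hat r(S)\le e^{2\delta}r(S)$.*

*Proof.* Lemma 1(ii) gives $f(\tau)\le f(\hat\tau)\le e^\delta f(\tau)+\delta e^{-n\ell}$. Take expectations and use (5), the inequality $e^\delta+\delta\le e^{2\delta}$, and (3). ∎

### C. Dynamic Programming Algorithm

A *certificate* $\gamma$ consists of a value $\Phi_\gamma\ge0$, an integer capacity $R_\gamma\ge0$, and an integer cost $c_\gamma(a)\ge0$ for each arc whose tail is not a source. It *accepts* a region $C$ if $\sum_{a\in\partial C}c_\gamma(a)\le R_\gamma$. It is *sound* if $\Phi(C)\ge\Phi_\gamma$ for every region it accepts.

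Every family $\Gamma$ of certificates is taken to include the null certificate, whose value, capacity, and costs are all zero. Define $r_\Gamma$ by replacing $\Phi(C)$ in (3) with the largest value of a certificate in $\Gamma$ that accepts $C$. If all certificates in $\Gamma$ are sound, then $r_\Gamma\le r$.

Algorithm 1 maximizes $r_\Gamma$. Like the median algorithms [4], [5], it builds tables on subtrees, indexed by the number of chosen nodes. All entries start at $-\infty$, and $x\Leftarrow y$ means $x\leftarrow\max(x,y)$. An update is skipped if its vaccine index exceeds $k$ or its cost index exceeds $R_\gamma$.

> **Algorithm 1: Certificate Dynamic Program**
>
> 1. Root $G$ anywhere, and apply steps 2 and 3 to each node $v$ from the leaves upward.
> 2. If $v\notin U$, set $A_v[1]=w_vp_v$ and $B_v[0,\gamma,0]=w_v\Phi_\gamma$ for all $\gamma\in\Gamma$. If $v\in U$, set only $B_v[0,\mathrm{null},0]=0$.
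> 3. For each child $u$ of $v$ in turn, replace $A_v,B_v$ by new tables $A',B'$ obtained from all updates
>    - $A'[j+j']\Leftarrow A_v[j]+A_u[j']$;
>    - $A'[j+j']\Leftarrow A_v[j]+B_u[j',\gamma,x']$, provided $x'+c_\gamma(v,u)\le R_\gamma$;
>    - $B'[j+j',\gamma,x+c_\gamma(u,v)]\Leftarrow B_v[j,\gamma,x]+A_u[j']$;
>    - $B'[j+j',\gamma,x+x']\Leftarrow B_v[j,\gamma,x]+B_u[j',\gamma,x']$.
> 4. Trace back from the largest entry at the root and output the vaccinated set.

**Lemma 3.** *Algorithm 1 maximizes $r_\Gamma$ over all feasible sets in $O(nk^2|\Gamma|(R+1)^2)$ steps, where $R=\max_\gamma R_\gamma$.*

*Proof.* Maximizing $r_\Gamma$ means choosing $S$ and labeling each component of $G-S$ with a certificate whose capacity it respects. A component containing a source must get the null label.

Consider the part of the tree consisting of $v$ and the subtrees of the children merged so far. Then $A_v[j]$ is the best value of this part when it uses $j$ vaccines and $v$ is vaccinated. Likewise, $B_v[j,\gamma,x]$ is the best value when $v$ is unvaccinated, its component has label $\gamma$, and the arcs entering that component within the part cost $x$.

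Step 2 establishes this invariant. The four updates preserve it, since they list the four vaccination states of $v$ and $u$. Each of the $n-1$ merges takes $O(k^2|\Gamma|(R+1)^2)$ steps. ∎

**Theorem 2.** *Given $\mathbb E[\tau^ie^{-j\tau}]$ for $0\le i\le n$ and $1\le j\le n$, problem $\mathcal P$ can be solved exactly in $n^{m+O(1)}$ steps.*

For an exponential delay of rate $\mu$, these moments equal $\mu\,i!/(\mu+j)^{i+1}$.

*Proof.* Consider the nonempty sets $A$ of active arcs whose tails are not sources and whose trees $G_a$ are pairwise disjoint. Such a set is specified by choosing, for each source, at most one of the $n-1$ arcs pointing away from it. There are thus at most $n^m$ of them.

Give $A$ a certificate with value $\mathbb E\prod_{a\in A}q_a(\tau)$ and capacity 0. Its cost is 1 on active arcs outside $A$ and 0 elsewhere. The value is a linear combination of the given moments, and the certificate is sound because $q_a\le1$. For every region $C$, the active arcs of $\partial C$ give an accepting certificate of value $\Phi(C)$. Hence $r_\Gamma=r$, and Lemma 3 applies. ∎

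### D. Linearization of Reward Function

For many sources we cannot list all boundaries. Tracking $q_C(t)$ separately for each possible delay $t$ would also take exponentially many states. We instead replace the whole function by one linear test, using the Gibbs variational inequality.

Suppose that $\tau$ has finite support. A *profile* is a function $g$ from the support to $[0,1]$ with $\mathbb Eg:=\mathbb Eg(\tau)>0$.

**Lemma 4.** *From a profile $g$ one can compute, in time polynomial in $n$ and the support size, a sound certificate that accepts every region with $q_C\ge g$. Its value is $e^{-\delta}\mathbb Eg$, and its capacity is at most $(n/\delta)\ln(1/\mathbb Eg)$.*

*Proof.* Write $\langle f\rangle=\mathbb E[gf]/\mathbb Eg$, omitting the points where $g=0$. Set
$$h(a)=\langle\ln(1/q_a)\rangle,\qquad H=\langle\ln(1/g)\rangle .$$
Take the costs $\lfloor nh(a)/\delta\rfloor$ and the capacity $\lfloor nH/\delta\rfloor$. Jensen's inequality gives $H\le\ln(1/\mathbb Eg)$.

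If $q_C\ge g$, then $\sum_{a\in\partial C}h(a)\le H$, so $C$ is accepted. If $C$ is any accepted region, then $\sum_{a\in\partial C}h(a)\le H+\delta$, because $|\partial C|<n$. By Jensen's inequality again,
$$\Phi(C)\ge\mathbb Eg\cdot\langle q_C/g\rangle\ge\mathbb Eg\cdot\exp\Big(H-\sum_{a\in\partial C}h(a)\Big)\ge e^{-\delta}\,\mathbb Eg.\qquad∎$$

### E. Approximation Schemes

It remains to find a small family of profiles that approximates the functions $q_C$ from below. We call $F$ *log-concave* if $\ln F$ is concave where $F>0$. Examples are the exponential, uniform, gamma, Weibull, and lognormal distribution functions [10].

**Theorem 3.** *Let $0<\epsilon\le1/2$. For every tree, set of sources, choice of nonnegative weights, and budget, a feasible set $S$ with $r(S)\ge(1-\epsilon)\mathrm{OPT}$ can be found deterministically in*

*(a) $(n/\epsilon)^{O(1/\epsilon)}\ell^{O(1)}$ steps, for every $F$;*

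*(b) $2^{O(\epsilon^{-1}\log(1/\epsilon))}(n\ell)^{O(1)}$ steps, if $F$ is log-concave;*

*(c) $(n\ell/\epsilon)^{O(L)}$ steps, if $\tau$ takes $L$ given values.*

*Proof.* Let $\delta=\epsilon/8$. In each part we list profiles, convert them into a family $\Gamma$ by Lemma 4, and run Algorithm 1.

**Part (a).** By Lemma 2 we may replace $\tau$ with $\hat\tau$, losing a factor $e^{-2\delta}$. Thus $\tau$ has finite support, and (5) still holds. Put $J=\lceil\delta^{-1}\ln(n/\delta)\rceil$ and $\eta=e^{-J\delta}\le\delta/n$.

Fix $v\notin U$. Let $\pi(t)=\mathbb P\{\tau=t\}s_v(t)/p_v$ be the law of $\tau$ given $Z_v>\tau$. Form a chain of sets consisting of $\emptyset$ and, for each $0\le j\le J$, the shortest initial segment of the support with $\pi$-measure at least $e^{-j\delta}$. For any initial segment $I$, the longest member $I'$ of the chain contained in $I$ satisfies
$$\pi(I')\ge e^{-\delta}\pi(I)-\eta.\tag{6}$$
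This is trivial if $\pi(I)<\eta$. Otherwise it follows by taking the least $j$ with $e^{-j\delta}\le\pi(I)$.

Let $\alpha_i=e^{-i\delta}-e^{-(i+1)\delta}$ for $0\le i<J$ and $\alpha_J=\eta$, so that $\sum_i\alpha_i=1$. List all nonzero functions
$$g=s_v\sum_{i=0}^J\alpha_i\mathbf 1_{I_i'},\qquad I'_0\subseteq\dots\subseteq I'_J\ \text{ in the chain}.$$
Over all $v$ there are at most $n\binom{2J+2}{J+1}=(n/\epsilon)^{O(1/\epsilon)}$ of them. Each has $\mathbb Eg\ge\eta^2p_v\ge\eta^2e^{-n\ell}$, so the capacities are $(n\ell/\epsilon)^{O(1)}$.

Now let $C$ be a region containing $v$, and put $f=q_C/s_v$. By Lemma 1(i), the sets $I_i=\{f\ge e^{-i\delta}\}$ are nested initial segments. They satisfy
$$e^{-\delta}f-\eta\le\sum_i\alpha_i\mathbf 1_{I_i}\le f.$$
Replace each $I_i$ by $I_i'$. By (6) and the identity $p_v\mathbb E_\pi f=\Phi(C)$, the resulting function $g$, which is either listed or zero, satisfies
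$$g\le q_C,\qquad \mathbb Eg\ge e^{-2\delta}\Phi(C)-2\eta p_v.\tag{7}$$

Let $S^*$ be optimal. Apply (7) to each source-free component $C$ of $G-S^*$, taking $v$ to be a heaviest node of $C$. Since $w_vp_v\le r(\{v\})\le\mathrm{OPT}$, we have $w(C)p_v\le|C|\,\mathrm{OPT}$. Summing over the components, the output $S$ satisfies
$$r(S)\ge r_\Gamma(S)\ge r_\Gamma(S^*)\ge e^{-\delta}(e^{-2\delta}-2\eta n)\,\mathrm{OPT}\ge(1-5\delta)\,\mathrm{OPT}.$$
Including the loss from Lemma 2, the ratio is at least $1-7\delta$.

**Part (b).** For $y>0$ let $\vartheta(y)=\min\{t\ge0:F(t)\ge e^{-y}\}$. This function is nonincreasing, and it is convex because $F$ is log-concave. We may write $\tau=\vartheta(\xi)$ with $\xi$ exponential of mean 1.

Fix a region $C$, and put
$$\phi(y)=e^{-y}q_C(\vartheta(y)),\qquad M=\sup\phi,\qquad \Phi=\Phi(C)=\int_0^\infty\phi .$$
By Lemma 1(ii), $\phi$ is log-concave. Since $e^y\phi(y)$ is nondecreasing, $\int_y^\infty\phi\ge\phi(y)$, and so $M\le\Phi$. Also $\phi(y)\le\sqrt{Me^{-y}}$ gives $\Phi\le2\sqrt M$. By (5), therefore, $e^{-2n\ell}/4\le M\le1$.

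Let $W(x)$ be the length of the interval $\{\phi>Me^{-x}\}$. By log-concavity, $W$ is concave on $(0,\infty)$. Hence $W(x)\le xW(1)\le ex\Phi/M$ for $x\ge1$. With $b=2\ln(4/\delta)$, the mass of $\phi$ outside $\{\phi>Me^{-b}\}$ is at most
$$\int_b^\infty W(x)Me^{-x}\,dx\le e(b+1)e^{-b}\,\Phi\le\delta\Phi .$$
Enlarge $\{\phi>Me^{-b}\}$ to the smallest interval $I$ with integer endpoints. Then $|I|\le W(b)+2\le4b\Phi/M$. Since $\phi(y)\le e^{-y}$, we also have $I\subseteq[0,b+2n\ell+3]$.

Let $M'$ be the power of two in $[M,2M)$, and split $I$ into $N=\lceil16b/\delta\rceil$ equal cells. On each cell, let $\psi$ be the infimum of $\phi$ rounded down to a multiple of $M'/N$. Let $\psi=0$ outside $I$. As $\phi$ is unimodal, its oscillations on the cells sum to at most $2M$. Thus
$$\psi\le\phi,\qquad\int\psi\ge\Phi-\delta\Phi-4M|I|/N\ge(1-2\delta)\Phi .$$

There are polynomially many choices of $I$ and $M'$. In units of $M'/N$, the cell values form a unimodal sequence of length $N$ in $\{0,\dots,N\}$. Such a sequence is the minimum of a nondecreasing and a nonincreasing one, so there are at most $\binom{2N}N^2\le16^N$ of them. We can therefore list all candidates $\psi$ within the stated time.

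For each candidate, define
$$g(t)=\mathbb E[e^\xi\psi(\xi)\mid\hat\tau=t].$$
The event $\{\hat\tau=t\}$ is an interval of values of $\xi$ whose endpoints are computed from $F$. So $g$ is computable, and $\mathbb Eg(\hat\tau)=\int\psi$. Keep those $g$ with $g\le1$ and $\int\psi\ge e^{-n\ell}/2$, and use them as profiles for the delay $\hat\tau$. Their capacities are $(n\ell/\epsilon)^{O(1)}$.

For the candidate constructed from $C$, we have $e^\xi\psi(\xi)\le q_C(\tau)\le q_C(\hat\tau)$. Hence $g\le q_C$, and this profile is kept. It follows that the output satisfies $\hat r(S)\ge e^{-\delta}(1-2\delta)\mathrm{OPT}$. Lemma 2 gives $r(S)\ge(1-5\delta)\mathrm{OPT}$.

**Part (c).** Let $J=\lceil(n\ell+\ln(1/\delta))/\delta\rceil$. List all functions from the support of $\tau$ to $\{0,1,e^{-\delta},\dots,e^{-J\delta}\}$ with mean at least $e^{-n\ell}/2$. There are at most $(J+2)^L$ of them, and their capacities are $(n\ell/\epsilon)^{O(1)}$.

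Rounding $q_C$ down to these values gives $g\le q_C$. By (5),
$$\mathbb Eg\ge e^{-\delta}\Phi(C)-\delta e^{-n\ell}\ge(1-2\delta)\Phi(C),$$
so $g$ is listed. The ratio is thus at least $1-3\delta$. ∎

**Corollary 1.** *For a log-concave $F$, and in particular for an exponential delay, ratio $1-O(\log\log n/\log n)$ is attainable in $(n\ell)^{O(1)}$ steps for any set of sources.*

*Proof.* Apply Theorem 3(b) with $\epsilon=\Theta(\log\log n/\log n)$. ∎

## IV. Hardness in Multiple-Source Scenarios

We now show that a polynomial dependence on $1/\epsilon$, as in Theorem 3(c), is unlikely for exponential delays.

**Theorem 4.** *Fix $0<\zeta\le1$. Unless FPT = W[1], no polynomial-time Turing machine approximates $\mathcal P$ within $1-n^{-\zeta}$ when the number of sources is unbounded. This holds even for unit weights and an exponential delay of the fixed rate $\mu=2^{40}$. In particular, under the same assumption, there is no fully polynomial approximation scheme.*

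We reduce from Multicolored Clique. Its input is a graph with $\kappa$ classes of $N$ vertices each, and it asks for a clique with one vertex in every class. It is W[1]-hard with parameter $\kappa$ [11].

Encoding vertices as points on circles, so that cliques maximize a norm, is an idea of Knauer, König, and Werner [12]. See [13], [14] for recent hardness results of this kind for zonotopes. Our task is to realize the norm as the second-order term of a survival probability.

*Proof.* Symbols introduced in this proof are local to it, and $x\pm y$ denotes a number within $y$ of $x$.

**Step 1: Vectors.** Assume $\kappa\ge3$ and $N\ge2$. Call the $M$ edges between different classes *items*. They form $K=\binom\kappa2$ groups, one for each pair of classes, and we may assume that no group is empty. A *selection* $O$ consists of one item from each group. For vectors indexed by items we write $\mathbf y(O)=\sum_{o\in O}\mathbf y_o$.

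Let $d=2\kappa$, and view $\mathbb R^d$ as a product of $\kappa$ planes. Map the vertices of class $i$ to $N$ equally spaced unit vectors in plane $i$. Let $\mathbf y_o$ be the sum of the vectors of the two ends of $o$.

Unit vectors $z_1,\dots,z_p$ satisfy $\|\sum z_j\|^2=p^2-\sum_{j<j'}\|z_j-z_{j'}\|^2$. Apply this in each plane. If $O$ is the edge set of a clique, then $\|\mathbf y(O)\|^2=\kappa(\kappa-1)^2$. For any other selection it is smaller by at least $N^{-2}$.

Put $\nu=\mu+2$. Let $P=2^D$ be the least power of two that is at least $\max\{\kappa^2N^2,\ \nu^d,\ (K+1)^{K+1}\}$. Then $D\ge d$, $M\le P/2$, $4K^2d\le P$, and $\mu^{-D}=P^{-40}$.

Let $\pi_j(t)=e^{-t}t^j/j!$. For $0\le i,j<d$, direct integration gives
$$\mathbb E[\pi_{D+i}(\tau)\pi_{D+j}(\tau)]=\omega B_{ij},\qquad B_{ij}=\nu^{-i-j}\binom{2D+i+j}{D+i},\tag{8}$$
where $\omega=\mu\nu^{-2D-1}\in[P^{-81}/2,\ P^{-80}]$.

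The Pascal matrix $\big(\binom{i+j}i\big)_{0\le i,j<2D}$ equals $LL^{\mathsf T}$, where $L_{ij}=\binom ij$ and $(L^{-1})_{ij}=(-1)^{i-j}\binom ij$. Both $L$ and $L^{-1}$ have squared Frobenius norm at most $4^{2D}=P^4$. The eigenvalues of the Pascal matrix therefore lie in $[P^{-4},P^4]$. The matrix $B$ is a principal submatrix of it, scaled on both sides by factors in $[1/P,1]$. So the eigenvalues of $B$ lie in $[P^{-6},P^4]$.

Choose $\mathbf b_o\in\mathbb Z^d$ within 1 of $P^5B^{-1/2}\mathbf y_o$ in every coordinate. Then $\|\mathbf b_o\|_\infty\le2P^8$ and $\|B^{1/2}\mathbf b(O)-P^5\mathbf y(O)\|\le P^2K\sqrt d$. Since $\|\mathbf y(O)\|\le\sqrt2K$ and $4K^2d\le P$, we get
$$\mathbf b(O)^{\mathsf T}B\,\mathbf b(O)=P^{10}\|\mathbf y(O)\|^2\pm P^8.\tag{9}$$
Set $\mathbf a_o=\mathbf b_o+2P^8\mathbf 1$. Its coordinates $a_{o,i}$ are integers in $[0,4P^8]$.

**Step 2: The tree.** For groups $g=1,\dots,K$, let $\beta_g=P^9+(K+1)^{g-1}$, and let $\beta=\sum_g\beta_g$. Suppose $\sum n_g\beta_g=\beta$ for nonnegative integers $n_g$. The terms $P^9$ force $\sum n_g=K$, and uniqueness of expansions in base $K+1$ then forces every $n_g=1$.

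The tree has a *center* $c$, adjacent to one *hub* $h_o$ for each item $o$. If $o$ is in group $g$, attach $\beta_g+1$ paths, called *legs*, to $h_o$. The first node of a leg is its *gate*, and the last is a source. The *type* of a leg is the distance from its gate to its source. For $0\le i<d$, exactly $a_{o,i}$ legs of $o$ have type $D+i$. The others have type $2D$. This is possible because $4dP^8\le P^9$.

There are $T\le P^{10}$ legs and at most $P^{11}$ nodes. The budget is $k=M+\beta\le P^{11}$. For now, give the center and the hubs weight $W=P^{11}$, give the gates of group $g$ weight $\beta_g/(\beta_g+1)$, and give all other nodes weight 0. Put $r^*=(M+1)W+\beta\le P^{12}$.

**Step 3: Good sets encode selections.** Call $S$ *regular for $O$* if it consists of the hubs of the items outside the selection $O$ and one node on each leg of each item in $O$. We claim that
$$r(S)\le r^*-P^{-10}\quad\text{for every feasible }S\text{ that is not regular}.\tag{10}$$

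The reward can only increase if the delay is set to zero, so it suffices to prove (10) for zero delay. If the center or a hub is infected, the reward is at most $MW+T\le r^*-1$. Assume that they are all saved.

Let item $o$ of group $g$ have $j_o$ saved gates, and let $k_o$ vaccines lie on its hub and legs. Each saved gate needs a vaccine on its own leg. If $j_o\le\beta_g$, the hub needs one too. The saved gate weight $j_o\beta_g/(\beta_g+1)$ is therefore at most $k_o-1$. Equality requires $(j_o,k_o)=(0,1)$ or $j_o=k_o=\beta_g+1$. Otherwise the deficit is at least $1/(\beta_g+1)\ge P^{-10}$.

Since $\sum_o(k_o-1)\le\beta$, a reward above $r^*-P^{-10}$ requires equality for every item and $\sum_o(k_o-1)=\beta$. By Step 2, the items with $k_o>1$ then form a selection, and $S$ is regular. This proves (10).

Let $S_O$ be the regular set whose leg vaccines are at the gates. Every $S$ that is regular for $O$ is dominated by $S_O$: in each realization, a node of positive weight saved by $S$ is also saved by $S_O$. Indeed, a node of $S_O$ saved by $S$ is healthy at time $\tau$, so it is immune under $S_O$. If $S$ saves a node of
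$$C_O=\{c\}\cup\{h_o:o\in O\},$$
then it saves all neighbors of $C_O$. These are the nodes of $S_O$, so $S_O$ saves $C_O$. The remaining gates are infected under both sets.

Let $u(t)=t^D/D!$. A leg infects its gate by time $t$ with probability at most $u(t)$. Hence some gate is infected by time $\tau$ with probability at most $T\,\mathbb Eu(\tau)=T\mu^{-D}\le P^{-30}$. It follows that
$$r(S_O)\ge r^*-P^{-18},\qquad p_v\ge1-P^{-30}\ \text{ for all gates and hubs }v.\tag{11}$$

**Step 4: The second-order term.** Let $\sigma_j=\sum_{i<j}\pi_i$ be the survival function of a sum of $j$ unit exponentials. Put $z_j=\pi_j/\sigma_j$ and $\psi_j=\ln(\sigma_{j+1}/\sigma_j)=\ln(1+z_j)$. With $j$ denoting the type of a leg, (1) gives
$$q_{C_O}=Qe^{-f},\qquad Q=\prod_{\text{all legs}}\sigma_{j+1},\qquad f=\sum_{o\in O}f_o,\qquad f_o=\sum_{\text{legs of }o}\psi_j .$$

For $j\ge D$ and $t>0$, we have $1-\sigma_j\le u$ and $\pi_j\le z_j\le\pi_j/\pi_{j-D}\le u$. Thus $0\le z_j-\pi_j\le u^2$ and $0\le z_j-\psi_j\le u^2/2$, which give $|\psi_j-\pi_j|\le u^2$. Also $\psi_{2D}\le\pi_{2D}/\pi_0\le u^2$.

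Let $\tilde f=\sum_{o\in O}\sum_{i<d}a_{o,i}\pi_{D+i}$. Then $f$, $\tilde f$, and $1-Q$ lie in $[0,Tu]$, and $|f-\tilde f|\le Tu^2$. Taylor's theorem gives
$$\Big|Qe^{-f}-Q+Qf-\tfrac12\tilde f^2\Big|\le\tfrac16f^3+\tfrac12(1-Q)f^2+\tfrac12|f^2-\tilde f^2|\le2(Tu)^3 .$$
Since $\mathbb Eu(\tau)^3\le27^D\mu^{-3D}\le P^{-115}$, the expected error is at most $2P^{-85}\le\omega P^8/2$.

By (8), $\mathbb E\tilde f^2=\omega\,\mathbf a(O)^{\mathsf T}B\,\mathbf a(O)$. Substituting $\mathbf a(O)=\mathbf b(O)+2KP^8\mathbf 1$ and using (9), we obtain
$$\Phi(C_O)=\Phi_0+\sum_{o\in O}\chi_o+\frac\omega2\Big(P^{10}\|\mathbf y(O)\|^2\pm2P^8\Big).$$
Here $\Phi_0$ does not depend on $O$, and
$$\chi_o=2KP^8\omega\,\mathbf 1^{\mathsf T}B\,\mathbf b_o-\mathbb E[Qf_o],\qquad|\chi_o|\le P^{-59}+P^{-30}\le2P^{-30}.$$

**Step 5: Canceling the linear terms.** Let $W'=(K+1)W\le P^{12}$. By Theorem 1,
$$r(S_O)=\mathrm{const}+\sum_{o\in O}\theta_o+\frac{W'\omega}2\Big(P^{10}\|\mathbf y(O)\|^2\pm2P^8\Big),\tag{12}$$
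where
$$\theta_o=W'\chi_o-Wp_{h_o}+\sum_{\text{gates }x\text{ of }o}w_xp_x .$$
For $o$ in group $g$, (11) gives $\theta_o=\beta_g-W\pm3P^{-18}$.

For each item $o$, add $(\beta_g-W-\theta_o)/p_x$ to the weight of one of its gates $x$, and call the new reward $r'$. Gate weights stay positive, and the absolute changes total at most $2P^{-17}$. Under $r'$, the sum over $o\in O$ in (12) equals $\beta-KW$ for every selection.

Suppose that a multicolored clique exists. By (12) and the domination in Step 3, its set $S_O$ beats every regular set of a non-clique selection by at least
$$\tfrac12W'\omega\,(P^9-4P^8)\ge P^{-62}.$$
By (10) and (11), it beats every irregular set by at least $P^{-11}$. So every feasible set that is less than $P^{-62}$ below the optimum of $r'$ is regular for a clique.

**Step 6: Unit weights.** Let $\Lambda=P^{\lceil77/\zeta\rceil}$. To each node $v$ of positive weight $w'_v$, attach $\Lambda w_v'\pm1$ new leaves. Then give every node weight 1. The resulting tree has $n\le\Lambda P^{12}$ nodes.

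The new leaves do not affect the old nodes, and an unvaccinated leaf is saved exactly when its neighbor is. Let $S$ be feasible, and let $S_0$ be the set of its old nodes. The reward of $S$ is $\Lambda r'(S_0)\pm3P^{11}$, since the old nodes, the rounding, and the vaccinated leaves each contribute an error of at most $P^{11}$.

A $(1-n^{-\zeta})$-approximation loses at most $n^{1-\zeta}\le\Lambda^{1-\zeta}P^{12}$. Its set $S_0$ is then within
$$\Lambda^{-\zeta}P^{12}+6P^{11}/\Lambda<P^{-62}$$
of the optimum of $r'$. Checking whether $S_0$ is regular for a clique therefore decides the instance.

The construction needs real numbers only to precision $P^{-O(1)}$. The vectors $\mathbf b_o$ come from a matrix with eigenvalues in $[P^{-6},P^4]$. The probabilities $p_v$ come from (1) and (2). The integrals $\mathbb E[Qf_o]$ are approximated by Riemann sums, since $Q$ and $f_o$ are $T$-Lipschitz by (4) and $\tau$ has an exponential tail. The total time is $P^{O(1)}$, which is a computable function of $\kappa$ times $N^{O(1)}$. This would imply FPT = W[1]. ∎

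## V. Conclusion

On trees with a common immunization delay, the single-source ratio $1-1/e$ of [1] can be replaced by $1-\epsilon$ for any set of sources and any delay distribution, in time polynomial in $n$ and $\ell$ for fixed $\epsilon$. For exponential delays, the problem is solvable exactly for boundedly many sources and has an efficient approximation scheme in general, but no fully polynomial one unless FPT = W[1].

These are worst-case results. We have not optimized the polynomial factors or tested the algorithms numerically. It remains open whether an efficient scheme exists for every delay distribution, and whether the schemes extend to graphs of bounded treewidth.
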